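# A Characterization of the Multi-Class Loss Channels Whose Discounted Optimal Admission Policies Are Monotone for All Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract** *We consider discounted admission control of a channel with n exponential servers, no waiting room, any number of customer classes and an arbitrary state-dependent payment rate. A traffic is a finite family of Poisson streams with real admission rewards, and several streams may feed one class. For n ≥ 3, we prove that every traffic has a monotone optimal policy if and only if three conditions hold: all service rates are equal, the payment satisfies the concavity and submodularity inequalities of Dai and Feng, and up to a linear term the payment depends only on the occupancies of at most two groups of classes. The equivalence holds for each fixed discount rate, and also for n = 2 if equal service rates are assumed. We then show that even threshold form can be lost. With equal service rates, a separable concave payment and one stream per class, the optimal decision for one class can follow any prescribed finite pattern in its own occupancy and in binary occupancies of other classes, provided that enough auxiliary classes and servers are allowed.*

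**Keywords** *Markov decision process; Admission control; Loss system; Multi-class customers; Structured value function; Monotone policy; Maximal domain*

## 1. Introduction

A basic aim in the control of loss systems is to show that the optimal policy is monotone: a customer who is refused in some state is also refused in every more crowded state. For a common service rate and constant rewards, this goes back to Miller [7] and Lippman [6], and it holds for any number of arrival streams. For two classes with different service rates, Altman, Jiménez and Koole [1] and Örmeci, Burnetas and van der Wal [9] obtained thresholds from submodularity, but monotonicity of these thresholds is proved in [9] only under restrictive conditions. The usual method, surveyed by Koole [5], is to find a set of functions that the dynamic programming operator maps into itself. When there are many classes, recent work has turned instead to guarantees for static rules; see Elmachtoub and Shi [3].

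Dai and Feng [2] allowed the payment rate to be a nonlinear function of the occupancies. For two classes with a common service rate, they found a preserved set of concave and submodular functions and deduced a monotone threshold policy. They asked for a suitable preserved set when there are more than two classes, and they conjectured that their results extend to unequal service rates. Both questions belong to a larger one: for which channels is the optimal policy monotone whatever the traffic?

Theorem 3.1 answers this question for the discounted criterion and at least three servers. The monotone channels are exactly those that become the two-class channel of [2] once linear payments are removed and equivalent classes are merged. For any other channel there is a traffic under which no nonempty closed set of concave and submodular functions is preserved. As in [6, 7], a traffic may contain several streams whose customers differ only in their rewards. Theorem 3.2 shows how complete the failure can be with only one stream per class: for separable concave payments, the first example in [2], and sufficiently many classes, the optimal rule need not have any threshold form.

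The sufficiency half of Theorem 3.1 is essentially the theorem of [2]. The contribution is necessity. This cannot be obtained from isolated counterexamples, since a bad traffic must be found for every excluded channel. We show that a suitable stream acts exactly like a bonus paid while the channel is empty. Monotonicity then forces equalities among the second differences of an *uncontrolled* system, and the dependence of these equalities on the arrival rates determines the form of the payment. The statement is in the spirit of the maximal domain theorem of Gul and Stacchetti [4] for gross substitutes. Indeed, the two-class inequalities of [2] amount to M♮-concavity in the sense of Murota [8]. We use no results from those theories.

Section 2 sets up the model, Section 3 contains the main results, and Section 4 gives examples. The longer proofs are collected in Section 5, and Section 6 lists what remains open.

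## 2. Model Formulation

A *channel* has $n\ge2$ servers, $d\ge1$ customer classes and a discount rate $\alpha>0$. Service times are independent, and those of class $i$ are exponential with rate $\mu_i>0$. The state $X(t)$ lists the number of customers of each class in service. It lies in $S_n$, where

$$S_m\equiv\{x\in\mathbb Z_+^d:\ |x|\le m\},\qquad |x|\equiv x_1+\dots+x_d .$$

In state $x$ the channel earns at rate $h(x)$, where $h:S_n\to\mathbb R$ is arbitrary.

A *traffic* is a finite, possibly empty, family of independent Poisson streams. Stream $\sigma$ has a class $i(\sigma)$, a rate $\lambda_\sigma>0$ and a reward $r_\sigma\in\mathbb R$. An arrival may be admitted if a server is free, and is lost if it is not admitted. If $N_\sigma(t)$ counts the admissions from stream $\sigma$, the value function is

$$v(x)\equiv\sup_\pi E_x^\pi\Big[\int_0^\infty e^{-\alpha t}h(X(t))\,dt+\sum_\sigma\int_0^\infty e^{-\alpha t}r_\sigma\,dN_\sigma(t)\Big].\tag{1}$$

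A rejection penalty, as used in [2], differs from an admission reward of the same size only by a constant in (1). "Optimal" always means optimal from every initial state.

A stationary policy is *monotone* if, whenever it admits a stream in state $x$, it admits that stream in every state $y\le x$. A channel is *monotone* if every traffic has a monotone optimal policy. Deleting some classes, and restricting $h$ to the states in which they are absent, gives a *subchannel*. A subchannel of a monotone channel is monotone, as one sees by considering traffics that avoid the deleted classes.

With $e_i$ the $i$th unit vector, write

$$\Delta_if(x)\equiv f(x+e_i)-f(x),\qquad C_{ij}f\equiv-\Delta_i\Delta_jf .$$

Classes $i$ and $j$ are *equivalent* if $(\Delta_i-\Delta_j)h$ is constant on $S_{n-1}$. We call the equivalence classes *groups*. There are at most two groups exactly when

$$h(x)=g\Big(\sum_{i\in A}x_i,\ \sum_{i\notin A}x_i\Big)+\sum_ip_ix_i\tag{2}$$

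for some set $A$ of classes, some function $g$ and some constants $p_i$.

## 3. The Optimality Equation and Characterization of Monotone Channels

Let $Lf(x)\equiv\sum_i\mu_ix_i\,(f(x-e_i)-f(x))$. By uniformization [6] and the theory of finite discounted decision processes [10], $v$ is the unique solution of

$$\alpha v(x)=h(x)+Lv(x)+1_{\{|x|<n\}}\sum_\sigma\lambda_\sigma\big(\Delta_{i(\sigma)}v(x)+r_\sigma\big)^+.\tag{3}$$

A stationary policy is optimal if and only if it admits $\sigma$ where $\Delta_{i(\sigma)}v+r_\sigma>0$ and refuses it where this quantity is negative. Since $v$ is a maximum over finitely many stationary policies, it is continuous in $h$, in the rewards and in the rates, including at rate zero.

By (3), adding $(\alpha+\mu_i)cx_i$ to $h$ and subtracting $c$ from all class $i$ rewards adds $cx_i$ to $v$ and changes no decision. Thus linear payments and rewards are interchangeable. In particular, a negative reward is a positive reward combined with a linear operating cost.

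**Lemma 3.1** A channel is monotone if and only if the value function of every traffic satisfies

$$C_{ij}v(x)\ge0\qquad\text{for all } i,j\text{ and all }x\in S_{n-2}.\tag{4}$$

**Proof.** Under (4), each $\Delta_iv$ is non-increasing, so the rule that admits when $|x|<n$ and $\Delta_{i(\sigma)}v(x)+r_\sigma>0$ is monotone. If $C_{ij}v(x)<0$, choose $r$ with

$$\Delta_iv(x)+r<0<\Delta_iv(x+e_j)+r,$$

and add a class $i$ stream with reward $r$. When its rate is small, both inequalities persist. Every optimal stationary policy then refuses it at $x$ and admits it at $x+e_j$. □

Condition (4) says that $v$ is submodular and concave in each coordinate. The next lemma is our tool for violating it.

**Lemma 3.2** Let $v$ be the value function of some traffic when the payment is $h+\beta1_{\{x=0\}}$, with $\beta>0$. Suppose that, for some class $k$,

$$\Delta_kv(0)>\Delta_kv(y)\qquad\text{for all }y\in S_{n-1}\setminus\{0\}.$$

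Then $v$ is also the value function for the payment $h$ after one suitable class $k$ stream is added to the traffic.

**Proof.** Give the new stream the reward $r=-\max_{y\ne0}\Delta_kv(y)$ and the rate $\beta/(\Delta_kv(0)+r)$. Its term in (3) equals $\beta1_{\{x=0\}}$. □

The next four lemmas are proved in Section 5.

**Lemma 3.3** A monotone channel with $n\ge3$ has $\mu_1=\dots=\mu_d$.

In Lemmas 3.4–3.8, we assume that $n\ge2$ and that all service rates equal $\mu$.

**Lemma 3.4** The payment of a monotone channel satisfies

$$C_{ii}h(x)\ge C_{ij}h(x)\ge0\qquad\text{for all } i,j\text{ and all }x\in S_{n-2}.\tag{5}$$

For $d=2$, these are conditions (10)–(12) of [2]. Now, for $\lambda\in(0,\infty)^d$, define

$$G_mf(x)\equiv Lf(x)+1_{\{|x|<m\}}\sum_i\lambda_i\Delta_if(x),\qquad w_\lambda\equiv(\alpha-G_n)^{-1}h .\tag{6}$$

Thus $w_\lambda$ is the discounted payment when class $i$ arrives at rate $\lambda_i$ and everyone who finds a free server is admitted.

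**Lemma 3.5** If the channel is monotone, then for each $\lambda$ all rows of the matrix $(C_{ij}w_\lambda(0))$ have the same minimum.

**Lemma 3.6** Let $i,j,k,l$ be classes, not necessarily distinct, such that $C_{ij}w_\lambda(0)=C_{kl}w_\lambda(0)$ for all $\lambda$. Put $P\equiv\Delta_i+\Delta_j-\Delta_k-\Delta_l$. Then $Ph$ and each $Pw_\lambda$ are constant on $S_{n-1}$.

**Lemma 3.7** A monotone channel has at most two groups.

**Proof.** We begin with a lifting property. Suppose that $\sum_m\kappa_m\Delta_mh$ is constant and $\kappa_l\ne0$. We claim that two classes $i,j$ that are equivalent in the subchannel without $l$ are equivalent in the whole channel.

Indeed, $\delta\equiv(\Delta_i-\Delta_j)h$ satisfies $\sum_m\kappa_m\Delta_m\delta=0$ on $S_{n-2}$. If $\delta$ is constant on the slice $\{x_l=t\}$, then $\Delta_m\delta=0$ on that slice for $m\ne l$, and hence also for $m=l$. So $\delta$ takes the same constant value on $\{x_l=t+1\}$. Induction from $t=0$ proves the claim.

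Next we show, by induction on $d\ge3$, that some two distinct classes are equivalent. The entries $C_{ij}\equiv C_{ij}w_\lambda(0)$ are rational functions of $\lambda$. Fix a $\lambda$ at which two entries agree only if they agree identically. Let $\mathcal E$ be the set of unordered pairs $\{i,j\}$, with $i=j$ allowed, at which the smallest entry is attained. By Lemma 3.5, every class occurs in a pair of $\mathcal E$, so $\mathcal E$ has at least two members. Lemma 3.6 applies to any two of them.

Let $d=3$. It suffices to find distinct pairs $\{k,i\}$ and $\{k,j\}$ in $\mathcal E$, because Lemma 3.6 then makes $i$ and $j$ equivalent. If $\mathcal E$ contains no diagonal pair, any two of its members will do. Otherwise, say $\{1,1\}\in\mathcal E$, and take another member $\{i,j\}$ with $i\ne1$. By Lemma 3.6, $(2\Delta_1-\Delta_i-\Delta_j)w_\lambda$ is constant. Applying $\Delta_1$ gives $2C_{11}=C_{1i}+C_{1j}$. Since $C_{11}$ is the smallest entry, $\{1,i\}\in\mathcal E$, as required.

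Let $d\ge4$. Two distinct members of $\mathcal E$ give a constant combination $\sum_m\kappa_m\Delta_mh$ with some $\kappa_l\ne0$. By induction, the subchannel without $l$ has two equivalent classes, and their equivalence lifts.

Finally, delete classes one at a time, each equivalent to a class that remains, until one class per group is left. By the lifting property, inequivalent classes stay inequivalent. The resulting monotone channel has no two equivalent classes, so it has at most two classes. □

The last ingredient is Lemma 3.4 of Dai and Feng [2], applied to several streams. A short proof is included in Section 5.

**Lemma 3.8** If $d=2$ and $h$ satisfies (5), then so does the value function of every traffic.

**Theorem 3.1** Fix any $\alpha>0$, $d\ge1$ and $n\ge3$. A channel is monotone if and only if the following three conditions hold.

1. All service rates are equal.
2. The payment satisfies (5).
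3. The payment has the two-group form (2).

If $n=2$ and the service rates are equal, the channel is monotone if and only if conditions 2 and 3 hold. In either case, every value function of a monotone channel satisfies (5) and has the form (2).

**Proof.** Necessity follows from Lemmas 3.3, 3.4 and 3.7.

For sufficiency, move the linear term of (2) into the rewards. If there are two groups, $g$ is, up to a linear function, the payment of a two-class subchannel, so it satisfies (5). If there is one group, we may take $g$ to be a concave function of the sum of its arguments, which also satisfies (5). Let $\tilde v$ be the value function of the two-class channel with payment $g$, in which each stream is assigned to its group. Then $\tilde v(\sum_{i\in A}x_i,\sum_{i\notin A}x_i)$ solves (3). By Lemma 3.8 it satisfies (5), and hence (4). □

**Corollary 3.1** Let $n\ge3$, and suppose that a channel violates one of conditions 1–3. Then there is a traffic for which value iteration preserves no nonempty closed set of functions satisfying (4).

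**Proof.** Value iteration is a contraction, so any such set contains the value function. Apply Theorem 3.1 and Lemma 3.1. □

Thus, if the structure sought in [2] is to include (4) and hold for all traffic, it exists only when the channel reduces to two classes. One might still hope for a weaker structure, such as a threshold in a class's own occupancy, when the payment is separable. The next theorem, proved in Section 5.6, shows that no such statement holds for an unrestricted number of classes.

**Theorem 3.2** Fix $\alpha,\mu>0$, integers $N,k\ge0$ and any set $\Gamma\subseteq\{0,\dots,N\}\times\{0,1\}^k$. There exist

- a channel with discount rate $\alpha$, common service rate $\mu$ and payment $h(x)=\sum_if_i(x_i)$ with every $f_i$ concave, whose classes are $0,1,\dots,k$ and finitely many auxiliary classes,
- a traffic with exactly one stream per class, and
- a state $z$,

with the following property. For $(s,\xi)\in\{0,\dots,N\}\times\{0,1\}^k$, the state $z+se_0+\sum_{i=1}^k\xi_ie_i$ has a free server, and every optimal stationary policy admits class 0 there if and only if $(s,\xi)\in\Gamma$.

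## 4. Examples

**Example 4.1** Let $d\ge3$, let the service rates be equal, and let $h(x)=\sum_if_i(x_i)$ with each $f_i$ concave. Distinct classes are equivalent exactly when both of their functions are affine on $\{0,\dots,n\}$. Hence the channel is monotone if and only if at most one $f_i$ is not affine.

For a numerical instance, take $n=2$, $d=3$, $\alpha=\mu=1$ and $h(x)=-300(x_1-1)^+-300(x_2-1)^+$. Classes 1 and 2 each have a stream with rate 1 and reward 140. Class 3 has a stream with rate 10 and reward 38. Substitution in (3) confirms the following values, where $i\in\{1,2\}$.

| $x$ | $0$ | $e_i$ | $e_3$ | $2e_i$ | $e_1+e_2$ | $e_i+e_3$ | $2e_3$ |
|---|---|---|---|---|---|---|---|
| $v(x)$ | 210 | 150 | 177 | 0 | 100 | 109 | 118 |

Here $\Delta_1v(0)=-60$ and $\Delta_1v(e_2)=-50$. A sufficiently rare class 1 stream with reward 55 is therefore refused by the empty channel, but is given the last free server in state $e_2$.

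**Example 4.2** The direct extension of [2] to three classes fails even with one stream per class. Take equal service rates, any $n\ge2$ and

$$h(x)=-(x_1+x_3)^2-(x_2+x_3)^2,$$

which satisfies (5). With no traffic, $C_{ij}v=C_{ij}h/(\alpha+2\mu)$. So $C_{12}v=0$, while $C_{3j}v>0$ for all $j$. A small bonus $\beta$ in the empty state keeps every $C_{3j}v$ positive and, by (8) below, gives $C_{12}v(0)=-\beta/(\alpha+2\mu)$. Lemma 3.2 turns the bonus into a class 3 stream. The proof of Lemma 3.1 supplies a class 1 stream that is refused at $0$ and admitted at $e_2$. Adding a sufficiently rare class 2 stream changes neither decision.

**Example 4.3** Let $h=0$, $n\ge3$ and $\mu_1<\mu_2$, which is the classical model of [1, 9]. The proof of Lemma 3.3 gives a traffic with one stream per class whose value function is not concave in $x_2$. A suitable third stream is then refused at $0$ and admitted at $e_2$. This happens however close the two service rates are.

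**Example 4.4** Lemma 3.3 needs $n\ge3$: if $n=2$ and $h=0$, the channel is monotone for all service rates. To see this, let $Y_0$ and $Y_i$ be the arrival sums in (3) at $0$ and at $e_i$. Put $a_i=Y_i-Y_0/2$ and $b_i=\alpha/2+\mu_i$. Equation (3) gives

$$C_{ij}v(0)=\frac{a_i+a_j}{b_i+b_j}.$$

Let $i$ maximize and $j$ minimize $a_m/b_m$. Then $C_{mi}v(0)\ge a_m/b_m\ge C_{mj}v(0)$ for all $m$, so $Y_i\le Y_j$ and $a_i\le a_j$. If $a_j<0$, it follows that every $a_m$, and so every entry, is negative. But then $Y_j\ge Y_0\ge0$, which gives $a_j\ge0$. Hence every $a_m\ge0$, and (4) holds.

## 5. Justifications of the Remaining Statements

### 5.1 Proof of Lemma 3.3

By passing to a subchannel, we may suppose that $d=2$ and $\mu_1<\mu_2$. It suffices to violate (4) when $h=0$. Indeed, multiplying all rewards by $R$ and dividing the value function by $R$ amounts to replacing $h$ by $h/R$. A strict violation for $h=0$ therefore gives one for any $h$ when $R$ is large.

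Take one class 2 stream with rate $\varepsilon$ and reward $1/\varepsilon$, and pay the bonus $\beta=b\varepsilon^{n-2}$ in the empty state, with $b>0$ to be chosen. Under the policy that admits whenever possible, let $f(x)$ and $g(x)$ be the expected discounted times spent full and empty, respectively. The value of this policy is

$$v=1/\alpha-f+\beta g .$$

It stays bounded as $\varepsilon\downarrow0$. For small $\varepsilon$ we thus have $\Delta_2v+1/\varepsilon>0$, so $v$ solves the optimality equation with the bonus.

Filling the channel from $x$ takes at least $n-|x|$ arrivals, so $f(x)=O(\varepsilon^{n-|x|})$. With $\nu(x)\equiv\mu_1x_1+\mu_2x_2$, the linear equation for $f$ then gives

$$(\alpha+\nu(x))f(x)=\begin{cases}1+O(\varepsilon)&\text{if }|x|=n,\\ \varepsilon f(x+e_2)+O(\varepsilon^{n-|x|+1})&\text{if }|x|<n.\end{cases}$$

By downward induction on $|x|$,

$$f(x)=\varepsilon^{n-|x|}\Big(\prod_{l=0}^{n-|x|}\frac1{\alpha+\nu(x)+l\mu_2}+O(\varepsilon)\Big).\tag{7}$$

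At $\varepsilon=0$ we have

$$g(x)=\int_0^\infty e^{-\alpha t}\prod_i(1-e^{-\mu_it})^{x_i}\,dt,\qquad \Delta_i\Delta_jg(0)=\frac1{\alpha+\mu_i+\mu_j}.\tag{8}$$

Put $q(u)\equiv\prod_{l=1}^{n-2}(\alpha+u+l\mu_2)^{-1}$. From (7) and (8),

$$C_{ij}v(0)=\varepsilon^{n-2}\Big(\frac{q(\mu_i+\mu_j)-b}{\alpha+\mu_i+\mu_j}+O(\varepsilon)\Big).$$

Since $n\ge3$, the function $q$ is strictly decreasing. Choose $b$ with $q(2\mu_2)<b<q(\mu_1+\mu_2)$. For small $\varepsilon$,

$$C_{11}v(0)>0,\qquad C_{12}v(0)>0,\qquad C_{22}v(0)<0 .$$

The first two inequalities say that $\Delta_1v(y)<\Delta_1v(0)$ when $|y|=1$. If $2\le|y|\le n-1$, then by (7) $\Delta_1v(y)$ is negative and of exact order $\varepsilon^{n-|y|-1}$, whereas $\Delta_1v(0)=O(\varepsilon^{n-2})$. So Lemma 3.2 applies with $k=1$, and $v$ is a value function for $h=0$. It violates (4). □

### 5.2 Proof of Lemma 3.4

Fix $x\in S_{n-1}$. We show that some function $f=h+(\text{linear})$ attains its maximum over $S_n$ at $x$ and at all the points $x+e_i$.

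This suffices. For $y\in S_{n-2}$, the choice $x=y$ gives $\Delta_i\Delta_jh(y)\le0$. The choice $x=y+e_i$ gives $\Delta_if(y+e_i)=0\le\Delta_if(y+e_j)$, which is the other inequality in (5).

**Step One.** Give each class $i$ one stream with rate $\lambda$ and reward $r_i$, and call the value function $v_r$. Put $H=(\max h-\min h)/\alpha$ and $\rho=d\lambda/(\alpha+d\lambda)<1$. Then

$$-H-\rho\|r\|_\infty\le\Delta_iv_r(x)\le H .\tag{9}$$

For the upper bound, the system started at $x$ copies all admissions of the one started at $x+e_i$. For the lower bound, the larger system copies the smaller one whenever it can. If it misses an admission, the two systems then have equal total occupancy. Since the service rates are equal, their departures can be coupled from then on, and nothing more is missed. So at most one reward is lost, no earlier than the first arrival. In both comparisons the discounted payments differ by at most $H$.

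By (9), the continuous map $r\mapsto(-\Delta_iv_r(x))_i$ sends the cube $\|r\|_\infty\le H/(1-\rho)$ into itself. Let $r$ be a fixed point, which exists by Brouwer's theorem. Define

$$W(y)\equiv v_r(y)+r\cdot y,\qquad f(y)\equiv h(y)+(\alpha+\mu)\,r\cdot y .$$

Then $\Delta_iW(x)=0$ for all $i$, and

$$(\alpha-L)W=f+1_{\{|y|<n\}}\,\lambda\sum_i(\Delta_iW)^+ .\tag{10}$$

By (4), $\Delta_iW(y)\ge0$ for $y\le x$ and $\Delta_iW(y)\le0$ for $y\ge x$. Hence $(\alpha-L)W\ge f$ everywhere, with equality at $x$ and at each $x+e_i$.

**Step Two.** Subtracting the equality at $x$ from the one at $x+e_i$, and using $\Delta_iL=(L-\mu)\Delta_i$, we obtain

$$\Delta_if(x)=-\mu\sum_mx_m\Delta_iW(x-e_m)\le0 .$$

Together with (9), this gives $-H\le r_i\le-\Delta_ih(x)/(\alpha+\mu)$. So $f$ is bounded uniformly in $\lambda$. The same is true of $W$, since by (10) it is the value function for the payment $f$ with zero rewards.

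Let $\lambda\to\infty$ along a sequence on which $r$ and $W$ converge. By (10), $(\Delta_iW)^+=O(1/\lambda)$. The limit $W$ is therefore non-increasing, and so $LW\ge0$. Moreover $\Delta_iW(y)=0$ for $y\le x$, so $W(0)=W(x)=W(x+e_i)$. It follows that $W$ is constant below these points and that $LW$ vanishes at them. Thus in the limit

$$f\le(\alpha-L)W\le\alpha W(0),$$

with equality throughout at $x$ and at each $x+e_i$. □

### 5.3 Proof of Lemma 3.5

Write $w=w_\lambda$ and $\Lambda=\sum_i\lambda_i$. If the row minima differ, there are a class $k$ and a number $t$ such that the matrix $(C_{ij}w(0)+t)$ has a positive $k$th row and some negative entry.

For a large number $A$, set $u(0)=A$ and $u(1)=A+t$, and define $u(2),\dots,u(n)$ by

$$\Lambda\,(u(m+1)-u(m))=(\alpha+\mu)u(m)+m\mu\,(u(m)-u(m-1)),\qquad1\le m\le n-1.\tag{11}$$

Put $R=u(n)$ and $\beta=(\alpha+\mu)A-\Lambda t$. As $A\to\infty$, we have $\beta\to\infty$ and, by induction, $u(m+1)-u(m)\to\infty$ for $1\le m\le n-1$. Since $n\ge2$, also $R-u(m)\to\infty$ for every $m<n$.

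Define $\varphi$ by $\alpha\varphi(n)=n\mu u(n-1)$ and $\varphi(m)-\varphi(m+1)=u(m)$ for $m<n$. Then

$$\alpha\varphi(m)=m\mu\,u(m-1)+\Lambda(R-u(m))+\beta1_{\{m=0\}},\qquad0\le m\le n,\tag{12}$$

where the first term on the right is zero for $m=0$. Indeed, (12) holds at $m=n$, and its successive differences are (11) and the definition of $\beta$.

Let $v(x)\equiv w(x)+\varphi(|x|)$. For large $A$,

$$\Delta_iv(x)+R=\Delta_iw(x)+R-u(|x|)>0\qquad\text{on }S_{n-1}.$$

Adding (6) and (12) therefore shows that $v$ is the value function for the payment $h+\beta1_{\{x=0\}}$, when each class $i$ has one stream with rate $\lambda_i$ and reward $R$. Furthermore,

$$C_{ij}v(x)=C_{ij}w(x)+u(|x|+1)-u(|x|).$$

For large $A$ this is positive whenever $x\ne0$, and at $x=0$ it equals $C_{ij}w(0)+t$. So $C_{kj}v>0$ everywhere for all $j$, and Lemma 3.2 shows that $v$ is a value function for the payment $h$. Some $C_{ij}v(0)$ is negative, which contradicts Lemma 3.1. □

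### 5.4 Proof of Lemma 3.6

Write $w=w_\lambda$, $\gamma=\alpha+2\mu$ and $Qf(y)\equiv f(y+e_i+e_j)-f(y+e_k+e_l)$. Evaluating $(\alpha-G_n)w=h$ at the shifted states and taking the corresponding combinations gives

$$(\alpha+\mu-G_{n-1})Pw=Ph\ \text{ on }S_{n-1},\qquad(\gamma-G_{n-2})Qw=Qh+\mu Pw\ \text{ on }S_{n-2}.\tag{13}$$

Hence $D\equiv Qw-Pw$ satisfies

$$(\gamma-G_{n-2})D=Qh-Ph-1_{\{|y|=n-2\}}\sum_a\lambda_a\Delta_aPw\qquad\text{on }S_{n-2}.\tag{14}$$

The hypothesis says that $D(0)=0$ for all $\lambda$.

Fix a positive probability vector $p$, and let $\lambda=\Lambda p$ with $0<\Lambda<\infty$. Let $\bar f(m)$ be the mean of $f$ under the multinomial distribution with $m$ trials and probabilities $p$. Removing a uniformly chosen customer from such a sample, or adding one whose class has law $p$, gives another multinomial sample. So averaging turns $G_{n-1}$ and $G_{n-2}$ into birth and death generators with birth rate $\Lambda$ and death rate $m\mu$ in state $m$.

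For $0\le m\le n-2$, put

$$q(m)=\bar D(m),\qquad z(m)=\overline{Pw}(m+1)-\overline{Pw}(m).$$

Also set $z(n-1)=0$ and $q(n-1)=q(n-2)-z(n-2)$. Averaging (14), and averaging and differencing the first equation in (13), we get for $0\le m\le n-2$

$$\gamma q(m)=b(m)+m\mu\,(q(m-1)-q(m))+\Lambda\,(q(m+1)-q(m)),\tag{15}$$

$$\gamma z(m)=c(m)+m\mu\,(z(m-1)-z(m))+\Lambda\,(z(m+1)-z(m)).\tag{16}$$

Here $b=\overline{Qh}-\overline{Ph}$ and $c(m)=\overline{Ph}(m+1)-\overline{Ph}(m)$ do not depend on $\Lambda$. Since $|w|\le\max|h|/\alpha$, every $q(m)$ and $z(m)$ is a bounded function of $\Lambda\in(0,\infty)$.

Solve (15) upward from $q(0)=0$. Each $q(m)$ is a polynomial in $1/\Lambda$ with no constant term. Being bounded, it is zero. In particular $z(n-2)=0$.

Now solve (16) downward from $z(n-1)=z(n-2)=0$. Each $z(m)$ is a polynomial in $\Lambda$. Being bounded, it does not depend on $\Lambda$. The coefficient of $\Lambda$ in (16) then gives $z(m+1)=z(m)$. Thus $z\equiv0$, and so $c\equiv0$.

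We have shown that $\overline{Ph}(m)=Ph(0)$ for every $m\le n-1$ and every $p$. The monomials $p^y$ with $|y|=m$ are linearly independent on the probability simplex, so $Ph$ is constant. By (13), $Pw=Ph/(\alpha+\mu)$ is constant too. □

### 5.5 Proof of Lemma 3.8

The functions satisfying (5) form a closed convex cone containing all affine functions. One step of value iteration applied to $f$ is a nonnegative combination of $h$, the function $n\mu f+Lf$, and the functions $\max\{f(x),f(x+e_i)+r\}$, where only feasible options are included. It suffices to show that the last two operations preserve the cone. For the first,

$$C_{ij}(n\mu f+Lf)(x)=\mu\sum_mx_mC_{ij}f(x-e_m)+\mu(n-2-|x|)\,C_{ij}f(x).$$

For the second, we may take $i=1$ by symmetry and $r=0$ by adding a linear function. Writing $f_{ab}=f(x+ae_1+be_2)$, the cone is defined by

$$f_{00}+f_{11}\le f_{10}+f_{01},\qquad f_{01}+f_{20}\le f_{10}+f_{11},\qquad f_{10}+f_{02}\le f_{01}+f_{11}.$$

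Consider one of these inequalities for the new function. If the two states on its left side have the same maximizing action, use that action on the right. It is feasible there, and the inequality for $f$ applies. Otherwise the left side is bounded, in the three cases respectively, by

$$\max\{f_{10}+f_{11},\,f_{00}+f_{21}\}\le f_{10}+f_{11},$$
$$\max\{f_{11}+f_{20},\,f_{01}+f_{30}\}\le f_{20}+f_{11},$$
$$\max\{f_{20}+f_{02},\,f_{10}+f_{12}\}\le f_{11}+f_{11},$$

with infeasible terms omitted. These bounds follow from (5). Each is attained by feasible actions at the two states on the right side. □

### 5.6 Proof of Theorem 3.2

We keep most customers of each auxiliary class permanently present by replacing them quickly. The last of $m$ customers of a class then behaves like a single item that leaves at rate $m\mu$. A rare but valuable stream makes the total departure rate matter, and we encode $(s,\xi)$ in that rate. The constants are chosen in the order $\eta,\ell,W,\varepsilon,K,\lambda$.

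**Step One: the classes.** Let $M=N+k+3$ and $B=\{0,\dots,M\}\times\{0,1\}^k$, and let $\ell$ be a large integer. Besides class 0 and a *priority class* $*$, there are the following classes, called *items*. Each item $a$ has an integer weight $m_a\ge2$.

- The signal items $i=1,\dots,k$ have $m_i=2+(M+1)2^{i-1}$.
- There are $M$ filler items, each of weight 2.
- For each $(s,\xi)\in B$ there is a code item $a(s,\xi)$, of weight $\ell-2(M-2)+s-(M+1)\sum_i2^{i-1}\xi_i$.

The code weights are distinct. Take $n=M+\sum_a(m_a-1)$. For any state $x$, define

$$s=x_0+x_*,\qquad J=\{a:x_a\ge m_a\},\qquad\xi_i=1_{\{i\in J\}},\qquad u=s+\sum_{a\in J}m_a .$$

Call $x$ *regular* if $x_a\in\{m_a-1,m_a\}$ for every item. A regular state is full exactly when $s+|J|=M$. Call it *tight* if $s+|J|=M-1$. Let $z$ be the regular state with $s=0$ and $J=\emptyset$.

If a tight state has exactly one code item $a$ in $J$, it has $M-2-s-|\xi|$ fillers in $J$. Therefore

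$$u-\ell=m_a-m_{a(s,\xi)}.\tag{17}$$

This integer is bounded independently of $\ell$, and it vanishes only if $a=a(s,\xi)$.

**Step Two: the payment.** Define $U$ on $B$ by $U(0,\xi)=-2M\eta|\xi|$ and

$$U(s+1,\xi)-U(s,\xi)=\begin{cases}\eta&\text{if }(s,\xi)\in\Gamma,\\-\eta&\text{otherwise.}\end{cases}\tag{18}$$

Then $U$ is non-increasing in $\xi$. Let $L_0$ be the generator on $B$ under which $s$ drops by one at rate $s\mu$ and $\xi_i$ drops from 1 to 0 at rate $m_i\mu$. Put $\psi=(\alpha-L_0)U$, and fix $\eta>0$ so small that $|\psi|\le1/4$.

Write $\kappa=\alpha/\mu$, $\tau=u+1+\kappa$ and $\theta=\ell+1+\kappa$. On regular states, let

$$h=W(s+|J|-M+1)+2\theta^2-\theta\tau+\sum_{a(s',\xi')\in J}\psi(s',\xi').$$

Since $1_{\{a\in J\}}=x_a-m_a+1$ on these states, this expression is affine in $x$. Define $h$ on all of $S_n$ as this affine function minus $K\sum_a\operatorname{dist}(x_a,[m_a-1,m_a])$. It is separable and concave.

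On regular states that are not full, put $F\equiv h-1_{\{\text{tight}\}}\theta^3/\tau$. On tight states,

$$F=-\frac\theta\tau(u-\ell)^2+\sum_{a(s',\xi')\in J}\psi(s',\xi').\tag{19}$$

We claim that, for $\ell$ large and then $W$ large,

$$F\le\psi(s,\xi),\tag{20}$$

with equality at tight states whose only code item in $J$ is $a(s,\xi)$. The equality follows from (17) and (19). If a tight state has one code item and it is the wrong one, then $(u-\ell)^2\ge1$ and $\theta/\tau\ge1/2$, so $F\le-1/4$. If it has no code item or several, then $|u-\ell|$ is of order $\ell$ and $\theta/\tau$ is bounded away from zero, so $F\to-\infty$ as $\ell\to\infty$. For states that are not tight, (20) holds once $W$ is large.

Each item gets a stream with rate $\lambda$ and reward 0. The priority class gets a stream with rate $\varepsilon$ and reward $r_*=\mu\theta^3/\varepsilon^2$. Class 0 has no stream yet. Let $v$ be the value function minus the constant $\varepsilon r_*/\alpha$. The priority term in (3) then becomes $\varepsilon\max\{\Delta_*v,-r_*\}$ when a server is free, and $-\varepsilon r_*$ when the channel is full.

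**Step Three: an upper bound.** For every state, regular or not, with $s+|J|\le M$, define

$$V(x)=U(s,\xi)-1_{\{s+|J|=M\}}\frac{(1-\sqrt\varepsilon)\,\theta^3}{\varepsilon\,(u+\kappa)} .$$

On the remaining states, let $V$ be the minimum of these values. Then $V$ is non-increasing in each item coordinate, so the item streams contribute nothing when $V$ is substituted in the optimality equation. Let $\mathcal R(x)$ be the right side of that equation, evaluated at $V$, minus $\alpha V(x)$. It does not depend on $\lambda$.

In a regular state, the departure of an item outside $J$ leaves $(s,J)$ unchanged. If the state is not full, it follows that $LV=L_0U$. For small $\varepsilon$, (20) then gives

$$\mathcal R=F-\psi(s,\xi)+O(\sqrt\varepsilon)\le O(\sqrt\varepsilon).$$

In a full regular state, the departures that change $(s,J)$ have total rate $\mu u$. Since $\alpha+\mu u=\mu(u+\kappa)$,

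$$\mathcal R=-\frac{\mu\theta^3}\varepsilon+\frac{(1-\sqrt\varepsilon)\,\mu\theta^3}{\varepsilon}+O(1)<0$$

for small $\varepsilon$. Given $\varepsilon$, a large $K$ makes $\mathcal R<0$ at all other states. Comparing the two equations at a maximum point of $v-V$ gives $v-V\le\max\mathcal R/\alpha$. Hence, for every $\lambda$,

$$v\le U(s,\xi)+O(\sqrt\varepsilon)\qquad\text{at regular states that are not full.}\tag{21}$$

**Step Four: a lower bound.** Start at $z+se_0+\sum_i\xi_ie_i$ with $s\le N+1$, so that $s+|J|\le M-2$. Use the following policy.

- Admit priority customers whenever possible.
- Admit item $a$ whenever $x_a<m_a-1$ and a server is free.
- In a regular state with $s+|J|<M-1$, admit $a(s,\xi)$ if $J$ contains no code item. Otherwise admit the first filler outside $J$.
- Refuse all other arrivals.

Departures and priority arrivals occur at a rate bounded independently of $\lambda$. At the start, and after each such event, the policy waits for at most $n$ item arrivals, each with mean waiting time at most $1/\lambda$. On any finite horizon, the total waiting time and the probability of another event during a wait therefore tend to zero as $\lambda\to\infty$. So the value of the policy converges to that of the chain in which these admissions are instantaneous. This chain lives on tight and full regular states, and its value does not involve $K$.

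In this chain, priority customers arrive in tight states at rate $\varepsilon$. Each starts a full period that ends at rate $\mu(u+1)$. Discounted to its start, the expected penalty incurred during that period is

$$\frac{\varepsilon r_*}{\alpha+\mu(u+1)}=\frac{\theta^3}{\varepsilon\tau}.$$

The value of the chain is thus $E\int_0^\infty e^{-\alpha t}\big(h-1_{\{\text{tight}\}}\theta^3/\tau\big)\,dt$. The integrand is bounded independently of $\varepsilon$. As $\varepsilon\downarrow0$, the value therefore converges to $E\int_0^\infty e^{-\alpha t}F\,dt$ for the chain without priority arrivals.

That last chain is always tight and has exactly one code item in $J$. Its component $(s,\xi)$ has generator $L_0$ and jumps at most $M$ times. We have $F=\psi(s,\xi)$ except between such a jump and the next departure of the code item, an interval with mean length $O(1/\ell)$. By (17) and (19), $F$ is bounded on these intervals independently of $\ell$ and $W$. Consequently

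$$E\int_0^\infty e^{-\alpha t}F\,dt=(\alpha-L_0)^{-1}\psi\,(s,\xi)+O(1/\ell)=U(s,\xi)+O(1/\ell).\tag{22}$$

**Step Five: conclusion.** By (21) and (22), we can choose $\ell,W,\varepsilon,K,\lambda$ in turn so that

$$\Big|v\Big(z+se_0+\sum_i\xi_ie_i\Big)-U(s,\xi)\Big|<\frac\eta2\qquad\text{for }0\le s\le N+1,\ \xi\in\{0,1\}^k .$$

By (18), at these states with $s\le N$, the difference $\Delta_0v$ is positive if $(s,\xi)\in\Gamma$ and negative otherwise. Finally, give class 0 a stream with reward 0 and a rate so small that these signs persist. □

## 6. Concluding Remarks and Future Research

For discounted loss channels with at least three servers, monotonicity under all Poisson traffic holds exactly when the channel reduces to the two-class, equal-rate model of Dai and Feng. Both extensions proposed in [2] are thereby decided in this all-traffic form.

Several questions remain. First, a channel excluded by Theorem 3.1 can still have a monotone optimal policy for a particular traffic. Our necessity proof uses several streams in one class, and we have not characterized the channels that are monotone whenever each class has a single stream. Second, Theorem 3.2 uses a number of auxiliary classes that grows with the size of the pattern, and we do not know whether a bounded number suffices. Third, we have not treated the long-run average criterion. Finally, it would be useful to know how much profit the best monotone policy can lose when no monotone policy is optimal.
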